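\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{ON POSITIVE DEFINITE RANK-ONE QUASI-NEWTON METHODS
WITHOUT EXACT LINESEARCH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forsgren and Odland showed that symmetric rank-one updates can combine
positive definiteness with finite termination on a strictly convex
quadratic function, provided that the linesearch is exact. We remove the
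exact linesearch and determine the cost of doing so. Let $r\le n$ be the
number of iterations taken by the method of conjugate gradients. We give a
symmetric rank-one update that never breaks down, keeps the eigenvalues
above the best possible positive bound, and produces the Newton step by
iteration $r+1$. This holds for every problem, every positive definite
initial matrix and all positive steplengths. With unit steps, the solution
is reached in at most $r+2$ steps.

We also show that, for each $n\ge2$, every deterministic unit-step method
with positive definite matrices and symmetric rank-one updates needs at
least $n+2$ steps on some problem in $n$ variables. Finally, a variant of the
update has condition numbers bounded independently of $n$ and retains the
termination property for almost all steplengths.
\end{abstract}

\section{Introduction}

We consider quasi-Newton methods for the problem
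\begin{equation}\tag{QP}
\min_{x\in\R^n}\ \tfrac12x^THx+c^Tx,
\end{equation}
with $H$ symmetric and positive definite. The gradient is $g(x)=Hx+c$ and
the solution is $x^*$. At the iterate $x_k$, with $g_k=g(x_k)$, the search
direction solves $B_kp_k=-g_k$. We write $r$ for the number of iterations
that the method of conjugate gradients (CG) needs from $x_0$.

Under exact linesearch, Forsgren and Odland \cite{FO} characterize the
matrices $B_k$ whose directions are parallel to those of CG; an earlier
characterization is in \cite{KON}. For $B_0=I$ they obtain the symmetric
rank-one family
\begin{equation}\label{FOupdate}
B_k=B_{k-1}-
\frac{(\gamma_kg_k-g_{k-1})(\gamma_kg_k-g_{k-1})^T}
{(\gamma_k-1)\,p_{k-1}^Tg_{k-1}},
\end{equation}
and they determine the values of $\gamma_k$ that keep $B_k$ positive
definite. Rank one, positive definiteness and termination in $r$ steps are
therefore compatible. The later equivalence results of \cite{EF,BCDMO} also
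assume exact linesearch.

Our main result, Theorem~\ref{main}, dispenses with this assumption. From
$B_0=I$ and the observed gradients, and for arbitrary positive steplengths,
we construct symmetric matrices such that
\begin{equation}\label{claims}
\begin{gathered}
\rank(B_k-B_{k-1})\le1,\qquad
B_k\succeq\min\{1,\lambda_{\min}(H)\}\,I,\\
p_k=x^*-x_k\quad\mbox{for } k\ge r+1.
\end{gathered}
\end{equation}
In addition, $B_{r+1}$ equals $H$ on the whole Krylov subspace, whereas
\eqref{FOupdate} reproduces $H$ up to a separate factor along each direction.
Theorem~\ref{lower} gives a matching lower bound: the optimal worst-case
number of unit steps for a positive definite rank-one method is exactly
$n+2$. The construction can also take over from \eqref{FOupdate} at the first
step that turns out not to be exact.

Several methods are known to terminate without exact linesearch. The
classical symmetric rank-one update, SR1, needs at most $n+1$ unit steps when
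it is well defined and its steps are independent \cite[Section~6.2]{NW}, but
it may break down or become indefinite. Davidon \cite{Dav} obtains
termination and positive definiteness with updates of rank two. The closest
recent work is by Ansari-\"Onnestam and Forsgren \cite{AF}, who obtain the
Newton step at iteration $r$ for arbitrary steplengths. Their positive
definite matrix is rebuilt at each iteration from the action of $H$ on two
vectors. By Theorem~\ref{lower}, their iteration count cannot be attained by
rank-one updates. SR1 can be kept positive definite by rescaling the previous
matrix \cite{Kle,OS}, but then $B_k-B_{k-1}$ is in general not of rank one.
Smith and Nazareth \cite{SN} stabilize SR1 by relaxing the secant condition,
and prove a finite termination property for one such update. To our
knowledge, neither \eqref{claims} nor the lower bound has been obtained
before.

Section~\ref{background} fixes notation. Section~\ref{conditions} extends
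the condition of \cite{FO} to inexact steps and derives the lower bound from
it. The update is given in Section~\ref{updates}, and the variant with
bounded condition numbers in Section~\ref{conditioning}.
Section~\ref{precond} treats a general initial matrix and the combination with
\eqref{FOupdate}, and Section~\ref{conclusion} concludes.

\section{Background}\label{background}

Arithmetic is exact throughout, $g_0\ne0$, and $B\succ0$ includes symmetry.

\begin{definition}[Positive definite rank-one method]\label{method}
A \emph{positive definite rank-one method} consists of a matrix $B_0\succ0$
and a deterministic rule that, for $k\ge1$, computes from
$x_0,g_0,\dots,x_k,g_k$ a matrix $B_k\succ0$ with $\rank(B_k-B_{k-1})\le1$.
Given steplengths $\alpha_k>0$, its iterates are
\[
B_kp_k=-g_k,\qquad x_{k+1}=x_k+\alpha_kp_k.
\]
\end{definition}

The rule has no access to $H$ or to bounds on its eigenvalues. Once $g_k=0$,
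the iterates remain at $x^*$.

We use the following standard properties of CG and the Lanczos process
\cite[Chapter~6]{Saad}. Let $\K_k=\spn\{g_0,Hg_0,\dots,H^{k-1}g_0\}$, with
$\K_0=\{0\}$. Then $\K_{r+1}=\K_r$ and $x^*\in x_0+\K_r$. The $k$th CG iterate
$\hat x_k$ minimizes the objective on $x_0+\K_k$. Denote its gradient by
$\hat g_k$ and its search direction by $p_k^{CG}$. For $0\le k<r$, put
\[
\eta_k=\|\hat g_k\|,\qquad v_k=-\hat g_k/\eta_k,\qquad
q_k=p_k^{CG}/\eta_k,\qquad \pi_k=q_k^THq_k.
\]
The vectors $v_0,\dots,v_{k-1}$ are an orthonormal basis of $\K_k$, and
\begin{equation}\label{lanczos}
Hv_k=-b_kv_{k-1}+a_kv_k-b_{k+1}v_{k+1},
\end{equation}
where $b_k>0$ for $0<k<r$, $b_0=b_r=0$ and $v_{-1}=v_r=0$. Moreover,
$q_k\in v_k+\K_k$ and $q_k\perp H\K_k$. We have $q_0=v_0$, $\pi_0=a_0$ and
\begin{equation}\label{qpi}
q_k=v_k+\frac{b_k}{\pi_{k-1}}q_{k-1},\qquad
\pi_k=a_k-\frac{b_k^2}{\pi_{k-1}}>0,\qquad 0<k<r.
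\end{equation}
Since $g(x)=\hat g_k+H(x-\hat x_k)$, it follows that
\begin{equation}\label{grad}
g(x)\in\K_{k+1}\quad\mbox{and}\quad q_k^Tg(x)=-\eta_k
\qquad\mbox{for } x\in x_0+\K_k,\ k<r.
\end{equation}

The next lemma collects three classical facts. Part (b) is Wedderburn's rank
reduction \cite{CFG}, and part (c) is a BFGS update.

\begin{lemma}\label{facts}
\begin{enumerate}
\item[(a)] If $U$ is symmetric, $\rank U\le1$ and $u=Uz\ne0$, then
$u^Tz\ne0$ and $U=uu^T/(u^Tz)$.
\item[(b)] If $R$ is symmetric and $z^TRz\ne0$, then
$P=R-Rzz^TR/(z^TRz)$ satisfies $Pz=0$ and $\rank P\le\rank R-1$.
\item[(c)] Let $S$ be a subspace, $q\perp HS$, $y\perp S$ and $q^Ty>0$. Then
\[
H[q,y]=H-\frac{Hqq^TH}{q^THq}+\frac{yy^T}{q^Ty}
\]
is positive definite, agrees with $H$ on $S$, and maps $q$ to $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $U=\pm ww^T$. In (b), the nullspace of $P$ contains that of
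$R$ and also $z$. In (c), the first two terms form a positive semidefinite
matrix with nullspace $\R q$, on which the third term is positive. The other
claims follow by multiplication.
\end{proof}

\section{Necessary and sufficient conditions for termination}
\label{conditions}

In this section we ask when a single further rank-one update is certain to
give the Newton step. We keep $x_0$ and $g_0$ fixed, so that a problem is
determined by its Hessian.

Let $S$ be a subspace, let $\hat x$ be the minimizer on $x_0+S$, and let
$\hat g=g(\hat x)$, so that $\hat g\perp S$. Suppose that $q\perp HS$ and
$\hat g^Tq<0$. For $\theta>0$, the problem with Hessian
\begin{equation}\label{Htheta}
H_\theta=H[q,-\hat g/\theta]
\end{equation}
has the solution $x_\theta=\hat x+\theta q$. Its gradient $g_\theta$ coincides
with $g$ on $x_0+S$. Hence a method whose iterates lie in $x_0+S$ cannot
distinguish between these problems.

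\begin{proposition}\label{iff}
In this setting, let $x=\hat x+e$ with $e\in S$, and let $B\succ0$. Assume
that $x^+=x-B^{-1}g(x)$ has the form $\hat x+w+\zeta q$ with $w\in S$ and
$\zeta\ne0$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\theta>0$ there is a $B^+\succ0$ with
$\rank(B^+-B)\le1$ and $x^+-(B^+)^{-1}g_\theta(x^+)=x_\theta$.
\item[(ii)] $Be=He$, and $Bq=-\hat g/\delta$ for some $\delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $z_\theta=x^+-x_\theta=w+(\zeta-\theta)q$. The equation in (i) is
equivalent to $B^+z_\theta=H_\theta z_\theta$.

Assume (ii). Since $g(x)=\hat g+He$, we have $x^+=\hat x+\delta q$, so
$z_\theta$ is a multiple of $q$. The matrix
$B^+=B+(\delta/\theta-1)Bqq^TB/(q^TBq)$ is positive definite, and
$B^+q=-\hat g/\theta=H_\theta q$. This gives (i).

Assume (i), and put $\eta=-\hat g^Tq>0$. The continuous function
\[
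z_\theta^T(H_\theta-B)z_\theta
=w^THw+(\zeta-\theta)^2\eta/\theta-z_\theta^TBz_\theta
\]
tends to $+\infty$ as $\theta\downarrow0$ and to $-\infty$ as
$\theta\to\infty$. At a zero $\theta$, Lemma~\ref{facts}(a) with $U=B^+-B$
gives $(H_\theta-B)z_\theta=0$. The definition of $x^+$ gives
$Bz_\theta=(B-H_\theta)(x-x_\theta)$, so $z_\theta^TBz_\theta=0$. Thus
$z_\theta=0$, and $w=0$ because $q\notin S$.

Now let $\delta=\eta/(q^TBq)$ and $u_\theta=(H_\theta-B)q=-\hat g/\theta-Bq$.
For $\theta>\delta$ with $\theta\ne\zeta$, we have $(B^+-B)q=u_\theta$ and
$u_\theta^Tq=\eta/\theta-\eta/\delta<0$. Lemma~\ref{facts}(a) and $B^+\succ0$
imply
\[
\|u_\theta\|^2\le\|B\|\,(\eta/\delta-\eta/\theta).
\]
Letting $\theta\downarrow\delta$ yields $Bq=-\hat g/\delta$. The equation
$B(\zeta q-e)=-\hat g-He$ then becomes $(H-B)e=(\zeta/\delta-1)\hat g$. Its
left-hand side is orthogonal to $q$, so $\zeta=\delta$ and $Be=He$.
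\end{proof}

Take $S=\K_k$ and $q=p_k^{CG}$. If $x=\hat x_k$, as in \cite{FO}, then $e=0$
and (ii) is their condition for $p_k=\delta p_k^{CG}$. For $e\ne0$, the
matrices of \cite{AF} satisfy (ii) by construction. The point of
Proposition~\ref{iff} is that (ii) is necessary. We now show that a rank-one
method cannot always arrange for it to hold.

\begin{theorem}\label{lower}
Let $n\ge2$, $x_0$ and $g_0\ne0$ be given. For every positive definite
rank-one method there is an $H\succ0$ such that, with unit steps,
$x_k\ne x^*$ for $k=0,\dots,n+1$.
\end{theorem}

\begin{proof}
Suppose that $x_{n+1}=x^*$ for every $H\succ0$. Call a pair $(H,S)$
\emph{$k$-admissible} if $x_0+S$ contains $x_0,\dots,x_k$ but not $x^*$. The
last requirement means that $\hat g\ne0$. For such a pair, replacing $H$ by a
positive definite matrix that agrees with it on $S$ changes none of
$\hat x$, $\hat g$, $B_0,\dots,B_k$ and $x_0,\dots,x_{k+1}$.

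There is no $n$-admissible pair. Otherwise the problems \eqref{Htheta} with
$q=x^*-\hat x$ would have the same $x_{n+1}$ but different solutions.

A $k$-admissible pair with $\dim S\le n-2$ yields a $(k+1)$-admissible pair
whose subspace has dimension $\dim S+1$. Indeed, choose $0\ne q\perp HS$ with
$x_{k+1}\in x_0+S+\R q$. Since $\dim S^\perp\ge2$, there is a $y\perp S$ that
satisfies $q^Ty>0$ and is not parallel to $\hat g$. For the Hessian $H[q,y]$,
the minimizer on $x_0+S+\R q$ and its gradient are
\begin{equation}\label{newmin}
\hat x+\theta q\quad\mbox{and}\quad\hat g+\theta y,
\qquad\mbox{where }\theta=-\hat g^Tq/(q^Ty),
\end{equation}
and this gradient is nonzero.

Starting from $S=\{0\}$, we obtain an $(n-2)$-admissible pair $(H,S)$ with
$\dim S=n-2$. Here $x_{n-1}\notin x_0+S$, since otherwise one more extension
would give an $n$-admissible pair. Write
\[
x_{n-1}=\hat x+w+q,\qquad w\in S,\quad 0\ne q\perp HS,
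\]
and put $B=B_{n-2}$ and $S^+=S+\R q$. Extend $q$ to a basis $q,\bar q$ of
$(HS)^\perp$. Since $\R^n=S\oplus(HS)^\perp$, there is a dual basis
$y_1,y_2$ of $S^\perp$. For $\pi,\tau>0$, define
\[
y=\pi y_1+\tau y_2,\qquad H^+=H[q,y],\qquad q^+=q-(\pi/\tau)\bar q.
\]
Then $q^+$ spans $(H^+S^+)^\perp$. In \eqref{newmin} we have
$\theta=-\hat g^Tq/\pi$, and $x_{n-1}$ differs from the minimizer on
$x_0+S^+$ by $e=w+(1-\theta)q$.

Fix $\pi$. For all large $\tau$ we have $\hat g+\theta y\ne0$, so
$(H^+,S^+)$ is $(n-1)$-admissible and $x_n\notin x_0+S^+$. As $S^+$ is a
hyperplane, Proposition~\ref{iff} applies to $x_{n-1}$, $B_{n-1}$ and one of
$\pm q^+$. Its statement (i) holds by our supposition, and (ii) gives
\begin{equation}\label{forced}
B_{n-1}e=H^+e,\qquad q^TB_{n-1}q^+=0.
\end{equation}
Let $u=(H^+-B)e=Hw+(1-\theta)y-Be$. The number
\[
\mu=u^Te=w^THw+(1-\theta)^2\pi-e^TBe
\]
does not depend on $\tau$. If $\theta\ne1$, then $\|u\|\to\infty$ as
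$\tau\to\infty$. For large $\tau$, \eqref{forced} and Lemma~\ref{facts}(a)
then give $B_{n-1}=B+uu^T/\mu$, and positive definiteness forces $\mu>0$.

If $\hat g^Tq\ne0$, then $|\theta|\to\infty$ and $\mu\to-\infty$ as
$\pi\downarrow0$, a contradiction. Hence $\theta=0$ and $e=w+q$ for all
$\pi$. Put $\beta=e^TBq$, and fix $\pi>0$ with $\beta(\beta-\pi)\ge0$. We have
$u^Tq=\pi-\beta$, and $u^Tq^+=-e^TBq^+\to-\beta$ as $\tau\to\infty$. Therefore
\[
q^TB_{n-1}q^+\ \to\ q^TBq+\beta(\beta-\pi)/\mu>0,
\]
which contradicts \eqref{forced}.
\end{proof}

\section{Results on update matrices}\label{updates}

We now attain the bound of Theorem~\ref{lower}. The idea is to stay within
rank one of the SR1 matrix, and to hold back a correction until it can be
applied without loss of positive definiteness. Throughout this section and
the next, $B_0=I$ and
\[
m=\min\{1,\lambda_{\min}(H)\},\qquad L=\max\{1,\lambda_{\max}(H)\}.
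\]

Let $\Pi_k$ be the orthogonal projector onto $\K_k$, and put
$C_k=\Pi_kH\Pi_k+I-\Pi_k$. Then $mI\preceq C_k\preceq LI$. Define
$t_0=t_r=0$ and
\begin{equation}\label{pivots}
d_k=a_k-1-t_k\quad(0\le k<r),\qquad t_k=b_k^2/d_{k-1}\quad(0<k<r).
\end{equation}
If $d_{k-1}=0$ and $k<r$, we set $t_k=d_k=\infty$ and $t_{k+1}=0$. The $d_k$
are the pivots of $H-I$ in the basis $v_0,\dots,v_{r-1}$. For $0\le k\le r$
with $t_k$ finite, define
\begin{equation}\label{G}
G_k=C_k-b_k(v_{k-1}v_k^T+v_kv_{k-1}^T)+t_kv_kv_k^T.
\end{equation}
In particular, $G_0=I$ and $G_r=C_r$.

\begin{lemma}\label{Glemma}
Suppose that $G_k$ is defined. Then $\range(G_k-I)\subseteq\K_{k+1}$, and
$G_k$ agrees with $H$ on $\K_k$. If $k<r$, the following also hold.
\begin{enumerate}
\item[(a)] $G_k=C_{k+1}-d_kv_kv_k^T$, and $G_kq_k=\sigma_kv_k$ for a scalar
$\sigma_k$.
\item[(b)] If $d_k\ne0$, then $G_{k+1}-G_k=l_kl_k^T/d_k$, where
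$l_k=d_kv_k-b_{k+1}v_{k+1}$.
\item[(c)] If $d_k=0$ and $k=r-1$, then $G_r=G_k$. If $d_k=0$ and $k<r-1$,
then $G_{k+2}-G_k=v_{k+1}w^T+wv_{k+1}^T$ for a vector $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\K_k$, \eqref{lanczos} gives $Hz=C_kz-b_k(v_{k-1}^Tz)v_k=G_kz$. The
range inclusion is clear from \eqref{G}. The identity
\[
C_{k+1}=C_k-b_k(v_{k-1}v_k^T+v_kv_{k-1}^T)+(a_k-1)v_kv_k^T
\]
gives the first formula in (a). The vector $G_kq_k$ lies in $\K_{k+1}$, and
$z^TG_kq_k=z^THq_k=0$ for $z\in\K_k$. This gives the second formula. Parts
(b) and (c) follow by subtracting (a) from \eqref{G}, with
$w=-b_{k+1}v_k+\frac12(a_{k+1}-1)v_{k+1}-b_{k+2}v_{k+2}$.
\end{proof}

Thus the $G_k$ are the SR1 matrices, continued past any breakdown. They may
be indefinite. However, (a) shows that $G_k\succeq mI$ whenever $d_k\le0$,
and (b) shows that the next correction is positive semidefinite whenever
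$d_k>0$. The update below rests on this alternative.

A method can compute these quantities only if every step enters a new Krylov
direction, that is, if
\[
\xi_k=v_k^Tp_k
\]
is nonzero for $k<r$. The next lemma describes how $\xi_k$ evolves.

\begin{lemma}\label{xilemma}
Let $1\le k<r$ and $x_{k-1}\in x_0+\K_{k-1}$. Let $B_{k-1}\succ0$ satisfy
$\range(B_{k-1}-I)\subseteq\K_k$. If $B_k=G_{k-1}\succ0$, then
\begin{equation}\label{xiA}
\xi_k=\alpha_{k-1}b_k\xi_{k-1}.
\end{equation}
If $B_k=B_{k-1}+uu^T$ and $G_k$ is defined, then, with $h=B_k^{-1}v_k$,
\begin{equation}\label{xiB}
\xi_k=-\frac{(u^Tv_k)(u^Tp_{k-1})}{1+u^TB_{k-1}^{-1}u}
-\alpha_{k-1}h^T(G_k-B_k)p_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Both $g_{k-1}$ and $p_{k-1}$ lie in $\K_k$, and $B_{k-1}v_k=v_k$. With
$h=B_k^{-1}v_k$ in either case,
\[
\xi_k=-h^Tg_k=h^TB_{k-1}p_{k-1}-\alpha_{k-1}h^THp_{k-1}.
\]
In the first case $h=v_k$, and \eqref{xiA} follows from \eqref{lanczos}. In
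the second case, the Sherman--Morrison formula gives
\[
h=v_k-\frac{u^Tv_k}{1+u^TB_{k-1}^{-1}u}B_{k-1}^{-1}u.
\]
Since $Hp_{k-1}=G_kp_{k-1}$ and $h^TB_kp_{k-1}=v_k^Tp_{k-1}=0$, we obtain
\eqref{xiB}.
\end{proof}

\subsection{A deferred symmetric rank-one update}

\begin{definition}[Deferred update]\label{deferred}
Let $B_0=I$. For $1\le k\le r$, define $B_k$ as follows.
\begin{enumerate}
\item[(A)] If $d_{k-1}\le0$, let $B_k=G_{k-1}$.
\item[(B)] If $0<d_{k-1}\le\infty$, let $R=G_k-B_{k-1}$ and
\[
B_k=B_{k-1}+\frac{Rzz^TR}{z^TRz}.
\]
For $k<r$, $z$ is the first of the three vectors
\begin{equation}\label{three}
p_{k-1},\qquad q_k,\qquad
v_k-\frac{b_k\xi_{k-1}}{p_{k-1}^TB_{k-1}p_{k-1}}\,p_{k-1}
\end{equation}
that satisfies $z^TRz>0$. For $k=r$, $z$ is any vector with $z^TRz>0$, chosen
by a fixed rule, and $B_r=B_{r-1}$ if there is none.
\end{enumerate}
For $k\ge r+1$, let $B_k=G_r$.
\end{definition}

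The first vector in \eqref{three} gives the ordinary SR1 update of $B_{k-1}$.
The second makes $B_kp_k^{CG}$ parallel to $\hat g_k$, which is the condition
of \cite{FO}. The third is used when neither of these gives a positive
correction.

\begin{theorem}\label{main}
For every $H\succ0$, every $x_0$ and all positive steplengths,
Definition~\ref{deferred} is well defined and is a positive definite rank-one
method. Each update takes $O(n^2)$ operations, and $B_k\succeq mI$ for all
$k$. For $k\ge r+1$, $B_k$ agrees with $H$ on $\K_r$ and $p_k=x^*-x_k$. In
particular, $x_{r+2}=x^*$ if $\alpha_{r+1}=1$.
\end{theorem}

\begin{proof}
We prove the following statements by induction on $k=0,\dots,r$.
\begin{enumerate}
\item[(I1)] $B_k\succeq mI$, $\range(B_k-I)\subseteq\K_{k+1}$ and
$x_k\in x_0+\K_k$.
\item[(I2)] If $G_k$ is defined, then $\rank(G_k-B_k)\le1$.
\item[(I3)] If $k<r$, then $\xi_k>0$.
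\end{enumerate}
They hold for $k=0$, where $\xi_0=\eta_0$. Assume that they hold up to $k-1$.
Then $p_{k-1}\in\K_k$, so $x_k\in x_0+\K_k$.

In case (A), the update has rank at most one by (I2), and
$B_k=G_{k-1}\succeq C_k\succeq mI$. Lemma~\ref{Glemma} gives the rest of (I1)
and also (I2), and \eqref{xiA} gives (I3).

In case (B), $t_k$ is finite and nonnegative. If $d_{k-1}$ is finite, then
\[
R=(G_{k-1}-B_{k-1})+l_{k-1}l_{k-1}^T/d_{k-1}.
\]
If $d_{k-1}=\infty$, then $d_{k-2}=0$ and $B_{k-1}=G_{k-2}$, so $R$ has the
form in Lemma~\ref{Glemma}(c). Either way, $R$ has rank at most two, at most
one negative eigenvalue, and range in $\K_{k+1}$. Any $z$ with $z^TRz>0$
therefore gives (I1), and it gives (I2) by Lemma~\ref{facts}(b). If $k=r$ and
there is no such $z$, then $\rank R\le1$, and (I1) and (I2) hold again.

It remains, for $k<r$, to show that one of the vectors \eqref{three}
qualifies and that (I3) holds. Write $B=B_{k-1}$, $p=p_{k-1}$, $q=q_k$,
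$v=v_k$ and $\beta=b_k\xi_{k-1}>0$. Since $Rp=Hp+g_{k-1}$, equations
\eqref{lanczos}, \eqref{grad} and \eqref{G} give
\begin{equation}\label{signs}
v^TRp=-\beta<0,\qquad q^TRp=-\eta_k<0,\qquad v^TRv=t_k\ge0.
\end{equation}
For the selected $z$, put $u=Rz/\sqrt{z^TRz}$ and $P=R-uu^T=G_k-B_k$.

\emph{First vector.} Here $Pp=0$ and $(u^Tv)(u^Tp)=v^TRp<0$. Thus
\eqref{xiB} gives $\xi_k>0$.

\emph{Second vector.} Here $B_kq=G_kq=\sigma_kv$, with $\sigma_k=q^TB_kq>0$.
Thus $\sigma_k\xi_k=-q^Tg_k=\eta_k>0$.

\emph{Third vector.} Now $p^TRp\le0$ and $q^TRq\le0$. With
$\varepsilon=\beta/(p^TBp)$ and $z=v-\varepsilon p$, \eqref{signs} gives
\[
z^TRv=t_k+\varepsilon\beta>0,\qquad z^TRp=-\varepsilon\,p^THp<0.
\]
Hence $z^TRz=z^TRv-\varepsilon z^TRp>0$, so $z$ qualifies, and the first term
of \eqref{xiB} is positive. It suffices to prove $h^TPp\le0$ for
$h=B_k^{-1}v$.

Since $\rank P\le1$ and $p^TPp\le-(u^Tp)^2<0$, we may write $P=-ww^T$. The
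inequalities $p^TRp\le0$ and $q^TRq\le0$ say that $|u^Tp|\le|w^Tp|$ and
$|u^Tq|\le|w^Tq|$. Together with
\[
0>q^TRp=(u^Tp)(u^Tq)-(w^Tp)(w^Tq),
\]
they force
\begin{equation}\label{wpq}
(w^Tp)(w^Tq)>0.
\end{equation}
Next, put $\nu=v^Th>0$. As $h\in\K_{k+1}$, we have $h=\nu q+h'$ with
$h'\in\K_k$. From $B_k=G_k+ww^T$ we get
\[
\nu=h^TB_kh\ge h^TG_kh=\sigma_k\nu^2+h'^THh'\ge\sigma_k\nu^2,
\]
so $\sigma_k\nu\le1$. On the other hand,
\[
1=v^Tq=h^TB_kq=\sigma_k\nu+(w^Th)(w^Tq).
\]
Thus $(w^Th)(w^Tq)\ge0$. With \eqref{wpq}, this gives
$h^TPp=-(w^Th)(w^Tp)\le0$, and the induction is complete.

By (I2), the update from $B_r$ to $B_{r+1}=G_r=C_r$ has rank at most one. This
matrix agrees with $H$ on the invariant subspace $\K_r$, which contains every
$x_k-x^*$. Hence $p_k=x^*-x_k$ for $k\ge r+1$.

Finally, we check that only observed gradients are needed. Suppose that
$v_0,\dots,v_{k-1}$ and $Hv_0,\dots,Hv_{k-2}$ are known, as they are for
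$k=1$. Since $p_{k-1}-\xi_{k-1}v_{k-1}\in\K_{k-1}$, we can compute
\begin{equation}\label{recover}
Hv_{k-1}=\frac1{\xi_{k-1}}\left(\frac{g_k-g_{k-1}}{\alpha_{k-1}}
-H(p_{k-1}-\xi_{k-1}v_{k-1})\right).
\end{equation}
Then \eqref{lanczos} gives $a_{k-1}$, $b_k$ and $v_k$, and $b_k=0$ signals
that $k=r$. All other quantities in Definition~\ref{deferred} follow from
\eqref{qpi}, \eqref{pivots} and \eqref{G} by matrix-vector products and
corrections of rank at most two.
\end{proof}

When $r=n$, we have $B_0=I$ and $B_{n+1}=H$, so the constant $m$ cannot be
increased. Theorems~\ref{lower} and~\ref{main} together show that the optimal
worst-case number of unit steps is exactly $n+2$ for every $n\ge2$.

\begin{example}
Take unit steps from $x_0=0$, with $c=(-1,0,0)^T$ and
\[
H=\begin{pmatrix}\frac12&-1&0\\-1&4&-1\\0&-1&1\end{pmatrix}.
\]
The $v_k$ are the coordinate vectors, and
$(d_0,d_1,d_2)=(-\frac12,5,-\frac15)$. The SR1 matrix $G_1$ has the diagonal
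entry $-1$. With $s=(5,-10,4)^T$ and $w=(2,-1,1)^T$, the deferred update
gives
\[
B_1=I,\qquad B_2=I+\tfrac1{30}ss^T,\qquad
B_3=B_2-\tfrac13ww^T=H+\tfrac15v_2v_2^T,\qquad B_4=H.
\]
All of these are positive definite, and $x_5=x^*$.
\end{example}

\section{On the conditioning of the approximation}\label{conditioning}

Theorem~\ref{main} gives no upper bound on $B_k$, and a small pivot can make
$B_k$ large. We now obtain such a bound by treating a small pivot together
with its successor, an idea taken from Bunch's pivoting strategy for
tridiagonal matrices \cite{Bun}. In exchange, a null set of steplengths is
excluded.

Call $j\in\{0,\dots,r-1\}$ \emph{safe} if $-1-a_j\le d_j\le\pi_j/2$. Let
$B_0=I$, let $B_k=G_r$ for $k\ge r+1$, and define $B_{j+1}$ for $0\le j<r$ as
follows.
\begin{enumerate}
\item[(S)] If $j$ is safe, let $B_{j+1}=G_j$.
\item[(U1)] If $j$ is unsafe, and either $j=0$ or $j-1$ is unsafe, let
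$B_{j+1}=B_j+l_jl_j^T/d_j$.
\item[(U2)] If $j$ is unsafe and $j-1$ is safe, let
$B_{j+1}=B_j+uu^T/(u^Tz)$, where
\[
z=v_j-\frac{\omega}{b_j}v_{j-1},\quad u=(H-B_j)z,\quad
\omega=\begin{cases}-t_j&\mbox{if } -1-a_j<t_j<0,\\
1+a_j&\mbox{otherwise.}\end{cases}
\]
\end{enumerate}

\begin{theorem}\label{bounded}
These matrices are well defined, do not depend on the steplengths, and satisfy
\[
\rank(B_{k+1}-B_k)\le1,\qquad \tfrac12mI\preceq B_k\preceq19LI,\qquad k\ge0.
\]
Moreover, $p_k=x^*-x_k$ for $k\ge r+1$. For each problem and starting point,
there is a nonzero polynomial in $\alpha_0,\dots,\alpha_{r-1}$ such that,
outside its zero set, every $B_k$ can be computed from
$x_0,g_0,\dots,x_k,g_k$.
\end{theorem}

\begin{proof}
By \eqref{qpi}, $\pi_j\le a_j\le L$ and $b_{j+1}^2\le L\pi_j$, and
$b_j^2\le a_j\pi_{j-1}$ for $j\ge1$. We examine the three cases in turn.

In case (S), expanding a vector along $q_j$, $\K_j$ and $\K_{j+1}^\perp$ shows
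that $C_{j+1}\succeq\pi_jv_jv_j^T$. Lemma~\ref{Glemma}(a) then gives
$\frac12C_{j+1}\preceq G_j\preceq3LI$.

In case (U1), either $j=0$ or $|d_{j-1}|>\pi_{j-1}/2$, so $|t_j|\le2a_j$.
Thus $-1-a_j\le d_j\le3a_j$, and $d_j>\pi_j/2$ because $j$ is unsafe. The
update is positive semidefinite, with norm $d_j+b_{j+1}^2/d_j\le5L$.

In case (U2), $B_j=G_{j-1}$. Put $\rho=1+\omega d_{j-1}/b_j^2$ and
$\chi=a_j-1+\omega$. From \eqref{lanczos} and Lemma~\ref{Glemma}(a),
\begin{equation}\label{uform}
u=-b_j\rho\,v_{j-1}+\chi v_j-b_{j+1}v_{j+1},\qquad u^Tz=\rho\omega+\chi.
\end{equation}
For the first value of $\omega$, we have $\rho=0$ and
$\chi=d_j\in(a_j-1,2a_j)$, so $\chi>\pi_j/2$ because $j$ is unsafe. For the
second value, $\rho\ge0$, $\chi=2a_j$, and
\[
b_j^2\rho/\omega=b_j^2/(1+a_j)+d_{j-1}\le\tfrac32\pi_{j-1}.
\]
For both values $u^Tz>0$, and the update has norm at most
\[
b_j^2\rho/\omega+\chi+b_{j+1}^2/\chi\le\tfrac32L+2L+2L=\tfrac{11}2L.
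\]

Property (I2) follows by induction, and it shows that the updates in (S) and
the final update have rank at most one. Indeed, in case (S) it follows from
Lemma~\ref{Glemma}. In case (U1), $G_{j+1}-B_{j+1}=G_j-B_j$. In case (U2),
$d_j\ne0$, the matrix $R=G_{j+1}-G_{j-1}$ has rank at most two, and $u=Rz$,
so Lemma~\ref{facts}(b) applies.

Each $B_k$ with $k\le r$ is the sum of $I$ or a safe $G_j$, at most one update
of type (U2), and some updates of type (U1). The vectors $l_j$ with even $j$
are mutually orthogonal, as are those with odd $j$. The updates of type (U1)
therefore add up to a matrix of norm at most $10L$. This proves both bounds.
As in Theorem~\ref{main}, $\range(B_k-I)\subseteq\K_{k+1}$ and
$x_k\in x_0+\K_k$ for all $k$, and $p_k=x^*-x_k$ for $k\ge r+1$.

Since the matrices do not depend on the steplengths, $\xi_k$ is a polynomial
in $\alpha_0,\dots,\alpha_{k-1}$. We show by induction that it is a nonzero
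polynomial for $k<r$. This is true of $\xi_0=\eta_0$. In case (S) it passes
from $\xi_j$ to $\xi_{j+1}$ by \eqref{xiA}. In the other cases, set
$\alpha_j=0$ in the polynomial identity \eqref{xiB}. In case (U1),
$\xi_{j+1}$ becomes a nonzero multiple of $l_j^Tp_j=d_j\xi_j$. In case (U2),
it becomes a nonzero multiple of $u^Tp_j$. Put $X=\alpha_{j-1}\xi_{j-1}$,
which is a nonconstant polynomial. Since $B_j=G_{j-1}\succ0$, we have
$\sigma_{j-1}>0$ and
\[
v_j^Tp_j=b_jX,\qquad
\sigma_{j-1}v_{j-1}^Tp_j=-q_{j-1}^Tg_j=\eta_{j-1}-\pi_{j-1}X.
\]
By \eqref{uform}, $u^Tp_j$ is an affine function of $X$ with slope
$b_j(\chi+\rho\pi_{j-1}/\sigma_{j-1})>0$, so it is a nonzero polynomial.
Consequently $\prod_{k<r}\alpha_k\xi_k$ is a nonzero polynomial. Outside its
zero set, \eqref{recover} supplies all the data that the update uses.
\end{proof}

If $\lambda_{\min}(H)\le1\le\lambda_{\max}(H)$, the condition number of every
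$B_k$ is thus at most $38$ times that of $H$, in any dimension.

\section{Preconditioning}\label{precond}

Let $M\succ0$. In the variables $M^{1/2}x$, the Hessian is
$M^{-1/2}HM^{-1/2}$ and the quasi-Newton matrices are $M^{-1/2}B_kM^{-1/2}$.
This change preserves ranks, definiteness and steplengths. Let $r_M$ be the
dimension of the Krylov subspace generated by $M^{-1}H$ and $M^{-1}g_0$, which
is the number of iterations of preconditioned CG. Theorem~\ref{main} then
takes the following form, and Theorem~\ref{bounded} carries over in the same
way.

\begin{corollary}\label{pre}
For every $M\succ0$ there is a positive definite rank-one method with $B_0=M$
such that, for every problem and all positive steplengths,
$B_k\succeq\min\{1,\lambda_{\min}(M^{-1}H)\}M$ for all $k$, and
$p_k=x^*-x_k$ for $k\ge r_M+1$.
\end{corollary}

This allows us to continue any positive definite member of the family
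\eqref{FOupdate}. We use the following result from \cite[Section~4.1]{FO}.
Let $B_0=I$ and $j<r$, let the first $j$ steplengths be exact, and let
$B_1,\dots,B_j\succ0$ be given by \eqref{FOupdate}. Then $x_j=\hat x_j$, and
for $i<j$ the direction $p_i$ is parallel to $p_i^{CG}$ and $B_jp_i$ is a
nonzero multiple of $Hp_i$.

\begin{corollary}\label{hybrid}
In this situation, continue from $x_j$ by the method of Corollary~\ref{pre}
with $M=B_j$. Then, for all positive $\alpha_j,\alpha_{j+1},\dots$, we have
$p_k=x^*-x_k$ for $k\ge r+1$.
\end{corollary}

\begin{proof}
The matrix $B_j^{-1}H$ leaves $\K_j$ invariant by the quoted result. It leaves
$\K_r$ invariant because $\range(B_j-I)\subseteq\K_r$. It is self-adjoint in
the inner product defined by $H$, so it also leaves invariant the subspace
$W=\{z\in\K_r:z\perp H\K_j\}$, which has dimension $r-j$. Since
$x_j-x^*\in W$, we have $B_j^{-1}g_j\in W$. Thus the restarted method has
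$r_M\le r-j$, and Corollary~\ref{pre} gives the claim.
\end{proof}

The switch does not alter $p_j$, so it can be made after observing that
$g_{j+1}^Tp_j\ne0$. We thereby obtain a single positive definite rank-one
method that coincides with the method of \cite{FO} under exact linesearch, and
that gives the Newton step by iteration $r+1$ for all other positive
steplengths.

\section{Conclusion}\label{conclusion}

Symmetric rank-one updates can preserve positive definiteness and terminate on
every strictly convex quadratic function without a linesearch. With unit steps
the optimal worst-case count is $n+2$, one more than is attainable when the
rank of the update is unrestricted. A method that attains this count also
recovers the Hessian on the Krylov subspace and satisfies the best possible
uniform lower bound on the eigenvalues.

The lower bound on the number of steps concerns deterministic methods with
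unit steps, and the variant with bounded condition numbers excludes a null set
of steplengths. Both constructions store auxiliary Lanczos data in addition to
$B_k$. We have not analyzed rounding errors or nonquadratic objectives.

\end{document}
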